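# Switching in games takes three players

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when reinforcement learning can realise every sequence of better replies in a heteroclinic network of pure strategies. For networks closed under better replies, the answer depends on the number of players. In a generic two-person game, with any number of actions, such a network is either a single cycle or contains a finite path that no trajectory follows. With three players the obstruction disappears. Every strongly connected graph with branching, once its vertices are split and its arcs subdivided, is a closed network with *infinite switching* for an open set of games. Together with one square at each branching node, this network is asymptotically stable. A three-person Rock-Scissors-Paper game provides an explicit example. All the eigenvalues at the nodes are real.

JEL classification: C72, C73, D83
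Keywords: learning process, replicator dynamics, heteroclinic network, switching

## 1 Introduction

When learning in a game does not converge, play often moves along a heteroclinic network. The players stay for a long time near a profile of pure strategies, one of them changes to a better reply, and the process starts again. If some profiles admit several better replies, it is natural to ask which sequences of changes actually occur. There is *infinite switching* when all of them do. The graph of better replies then describes exactly the possible sequences of play near the network.

Aguiar and Castro [2] brought this question to game theory, motivated by the simulations of Sato *et al.* [17]. They stated that the two-person Rock-Scissors-Paper (RSP) game has infinite switching. They also left two problems open: games with more actions, and games with more players.

Later results have been negative. Olszowiec [16] found finite paths in the RSP network that are not followed, so the statement in [2] fails; see also Garrido-da-Silva and Castro [10]. Aguiar [1] and Castro and Lohse [7] obtained obstructions for certain networks whose cycles share a connection. Castro and Garrido-da-Silva [6, theorem 3.6] then stated that infinite switching is impossible for quasi-simple networks with real eigenvalues, a class that contains the networks of pure strategies of games.

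Infinite switching is known in other settings, for instance near nodes with complex eigenvalues (Aguiar *et al.* [3]) and near the equivariant homoclinic networks of Homburg and Knobloch [14]. In games, irregular sequences of play were found by Chawanya [8] and, for fictitious play, by van Strien and Sparrow [19]. Irregularity, however, does not mean that every path occurs.

We answer both problems of [2] for *closed* networks, those containing every better reply from each of their nodes. The RSP network is closed, and a network that is not closed has an unstable direction leading away from it.

For two players, adding actions does not help. In a generic game of any size, every closed network other than a cycle has a finite path that is not followed (theorem 4.6). No assumption is made on how the cycles of the network meet.

For three players, infinite switching does occur. We find it in an explicit game with three actions per player, where it persists under all small changes of the payoffs and takes place at an attractor (theorem 5.1). Up to splitting vertices and subdividing arcs, every strongly connected graph with branching is realised with the same properties (theorem 5.2). In particular, the statement quoted from [6] is false in that generality.

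The difference has a simple source. Where two better replies compete, the flow subtracts the time needed by the winner from the time needed by the loser. If the loser is adopted later, this difference influences subsequent play and can be amplified. With two players, a closed network always contains a cycle along which no loser is ever adopted. With three players this can be avoided.

We use the standard piecewise linear approximation of the flow in logarithmic coordinates; see Gaunersdorfer and Hofbauer [11] and Alishah *et al.* [4]. Biggar and Papadimitriou [5] use it to study the stability of single cycles. We prove the estimates that we need.

Section 2 fixes the notation. Section 3 compares the flow with its approximation and gives criteria for switching and for stability. Sections 4 and 5 treat two and three players, respectively. Section 6 discusses the scope of the results.

## 2 Preliminary results and notation

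**Games** Consider a finite game in which the players' sets of actions are disjoint. Let $x_a$ be the probability of action $a$, and let $\Delta$ be the product of the simplices of mixed strategies. Write $u_a(x)$ for the expected payoff of $a$ against the strategies of the other players. As in [2], learning is described by the replicator equations

$$\dot x_a=x_a\,r_a(x),\qquad r_a(x)=u_a(x)-\sum_b x_bu_b(x), \tag{1}$$

where $b$ runs over the actions of the owner of $a$. Every face of $\Delta$ is invariant. On a face, $r(x)$ is a convex combination of its values at the vertices of that face.

We identify a vertex $v$ with the set of actions played there. In the coordinates $(x_a)_{a\notin v}$, the linearization of (1) at $v$ is diagonal, with eigenvalues $r_a(v)$. The action $a$ is a *better reply* at $v$ if $r_a(v)>0$.

**Heteroclinic network** Suppose that $v'$ is obtained from $v$ by *adopting* a better reply $b$ and *abandoning* the action $a$ of the same player. The edge from $v$ to $v'$ is then a heteroclinic *connection* $[v\to v']$, and $r_a(v')=-r_b(v)$.

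A *network* $\Sigma$ is a strongly connected union of such edges whose vertices, the *nodes*, are hyperbolic. It is *closed* if it contains every connection of this kind that starts at one of its nodes. Closed networks are the sink components of the graph of better replies, other than single vertices.

For each node, take the face spanned by its actions and its better replies. We denote the union of these faces by $\widehat\Sigma$. It contains the unstable manifolds of the nodes.

**Switching** A *path* is a finite or infinite sequence of connections $c_l=[v_l\to v_{l+1}]$, $l\ge0$. A trajectory *$\delta$-follows* it if there are times $t_0<t_1<\cdots$ such that $x(t_l)$ is within $\delta$ of $v_l$, and $x(t)$ is within $\delta$ of $c_l$ for $t_l\le t\le t_{l+1}$. The path is *followed* if, for every $\delta>0$, some trajectory $\delta$-follows it.

As in [2, 3], there is *finite (infinite) switching* near $\Sigma$ if every finite (infinite) path in $\Sigma$ is followed.

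## 3 Dynamics near a heteroclinic network

### 3.1 Set-up for the dynamics

The *scores* are the numbers $p_a=\log x_a$, taken modulo the addition of a constant to all the scores of one player. They satisfy $\dot p=u(x)$.

The *section* $S_c$ of a connection $c=[v^-\to v]$ is the hyperplane where the abandoned and adopted actions have equal scores. The *depth* of an action $a$ is $d_a(p)=p_b-p_a$, where $b\in v$ has the same owner as $a$. On $S_c$ we may equally use $v^-$ in this definition.

Let $c'=[v\to v^+]$ adopt $b$. We define the *duration* at $v$ and the *transition map* $L:S_c\to S_{c'}$ by

$$\tau(p)=\frac{d_b(p)}{r_b(v)},\qquad Lp=p+\tau(p)u(v).$$

Since $u(v)$ is transverse to both sections, $L$ is a linear isomorphism. For every action $a$,

$$d_a(Lp)=d_a(p)-r_a(v)\tau(p). \tag{2}$$

Composing these maps along a path $(c_0,\dots,c_n)$ gives its transition map and its *linear trajectories* $p_0,\dots,p_n$, with $p_l\in S_{c_l}$. We call a linear trajectory

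- *weak* if all depths at all the $p_l$ are non-negative;
- *admissible* if it is weak and all its durations are positive;
- *strict* if, at each $p_l$, every action not used on $c_l$ has positive depth.

A path is *admissible* if it has an admissible linear trajectory.

**Lemma 3.1.** *Let $H$ be the union of the halves of $c$ and $c'$ adjacent to $v$. There are $\delta_0,K>0$ such that any trajectory staying within $\delta_0$ of $H$ during $[t,t']$ satisfies*
$$|p(t')-p(t)-(t'-t)u(v)|\le K.$$
*If some probabilities vanish, this holds for the scores of the other actions.*

*Proof.* Let $c$ abandon $a$ and let $c'$ adopt $b$. Choose $\epsilon>0$ so that every $r_h$, $h\notin v$, is bounded away from zero on the box $\{x_h\le\epsilon \text{ for all } h\notin v\}$.

For small $\delta_0$, in the $\delta_0$-neighbourhood of $H$, the coordinate $x_a$ decreases at a rate bounded away from zero wherever $x_a\ge\epsilon$. Similarly, $x_b$ increases wherever $x_b\ge\epsilon$. The trajectory is therefore in the box, except during an initial and a final interval of bounded length.

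In the box, $\dot x_h$ has constant sign and $x_h=O(|\dot x_h|)$. Hence $\int_t^{t'}|x-v|$ is bounded, and the result follows from $\dot p=u(x)$. □

**Proposition 3.2.** *(a) If there is finite switching near $\Sigma$, then every finite path is admissible, in the scores of the actions that occur in $\Sigma$.*

*(b) Let $Q$ be a compact set of starting points of strict linear trajectories of a finite path with transition map $L$, and let $\delta>0$. For large $s$ and $p\in Q$, the trajectory of (1) with initial scores $sp$ runs within $\delta$ of the path from its first section to its last. It arrives at a point $L(sp)+O(1)$ that depends continuously on $sp$.*

*Proof.* (a) Extend the path backwards so that it visits every node. On a trajectory that $\delta$-follows it, all the actions occurring in $\Sigma$ have positive probability.

Near $c_l$, the score of the adopted action increases strictly relative to that of the abandoned one. The trajectory therefore crosses $S_{c_l}$ once during this passage, at a point $p_l$ whose depths are non-negative. The times $\tau_l$ between crossings tend to infinity as $\delta\to0$. By lemma 3.1, the homogeneous linear system

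$$p_l\in S_{c_l},\qquad d_a(p_l)\ge0,\qquad p_l-p_{l-1}=\tau_lu(v_l)$$

is satisfied with errors bounded independently of $\delta$.

By Hoffman's theorem [13], the distance from a point to the solution set of a consistent system of linear inequalities is at most a constant times the largest violation. There is thus an exact solution at bounded distance. For small $\delta$ its durations are positive.

(b) It suffices to treat one node $v$ and then iterate. Consider the line $sp+tu(v)$ for $0\le t\le s\tau(p)+O(1)$. Along it the abandoned action $a$ has depth $|r_a(v)|t$, and the next action $b$ has depth $r_b(v)(s\tau(p)-t)$. At least one of these, and the depth of every other action outside $v$, exceeds a fixed positive multiple of $s$.

As long as the trajectory is within $\delta_0$ of $H$ and has not reached $S_{c'}$, lemma 3.1 keeps its scores within $K$ of this line. Since the depth of $a$ starts at zero and increases near $c$, the distance to $H$ is then exponentially small in $s$. So the trajectory cannot leave the $\delta_0$-neighbourhood before it reaches $S_{c'}$. It reaches that section transversally, at time $s\tau(p)+O(1)$. □

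### 3.2 A criterion for switching

A *fork* is a node with one incoming and two outgoing connections. Suppose that $\Sigma$ has a fork, and that every node other than a fork has a single outgoing connection. A *stage* is a path from the connection entering a fork $\xi$ to the connection entering the next fork $\xi'$, possibly $\xi$ itself.

On the section entering $\xi$, let $\alpha$ and $\beta$ be the depths of the two better replies, and put $\rho=\alpha/\beta$. We call *secondary* the depths of the remaining actions not used on that connection. Given $0<\kappa<\varepsilon$, let $D_\xi$ be the cone where $\alpha,\beta>0$ and all secondary depths lie in $[\kappa\beta,\varepsilon\beta]$.

**Proposition 3.3.** *Let $J\subset(0,\infty)$ be a compact interval. Suppose that for each stage $g$, from $\xi$ to $\xi'$, there is a compact interval $J_g\subset J$ such that, for $p\in D_\xi$ with $\rho(p)\in J_g$:*

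*(i) the linear trajectory of $p$ along $g$ is strict, $L_gp$ is interior to $D_{\xi'}$, and $\beta(L_gp)>2\beta(p)$;*

*(ii) $\rho(L_gp)<\min J$ whenever $\rho(p)$ is one endpoint of $J_g$, and $\rho(L_gp)>\max J$ whenever it is the other.*

*Then this game and all nearby games have infinite switching near $\Sigma$. It is realised by interior trajectories that converge to $\Sigma$.*

*Proof.* After normalising $\beta=1$, the hypotheses are strict inequalities on compact sets, so they hold for nearby games. By proposition 3.2(b), for $\beta\ge s_0$ with $s_0$ large, the inequalities also hold for the true transition maps $P_g$. These maps are continuous, and their trajectories stay within $\delta$ of the stages.

Every infinite path is the tail of a sequence of stages $g_1,g_2,\dots$. In the first cone, take a segment $I_0\subset\{\beta=s_0\}$ on which $\rho$ runs over $J$. Suppose that $P_{g_n}\cdots P_{g_1}$ maps a compact subsegment $I_n$ continuously into the next cone, and that $\rho$ takes every value of $J$ on the image. Choose a compact subsegment $I_{n+1}$ on which these values form exactly $J_{g_{n+1}}$. By (i), (ii) and the intermediate value theorem, $I_{n+1}$ has the same properties for $n+1$.

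A point of $\bigcap I_n$ gives a trajectory that $\delta$-follows the path. Along it $\beta\to\infty$, so it converges to $\Sigma$ by proposition 3.2(b). □

### 3.3 A criterion for stability

The next result is a variant of the method of Hofbauer [12]. In it, heteroclinic cycles may be homoclinic and need not consist of edges.

**Proposition 3.4.** *Let $\Omega$ be a union of faces of $\Delta$. Assume that:*

*(i) $\Omega$ contains finitely many equilibria, all hyperbolic and with unstable manifolds in $\Omega$, and every trajectory in $\Omega$ converges in both directions of time;*

*(ii) whenever a face $\Delta'$ contains a heteroclinic cycle lying in $\Omega$, the sum of the $r_a$ over the actions of $\Delta'$ is negative at every vertex of $\Omega\cap\Delta'$.*

*Then $\Omega$ is asymptotically stable.*

*Proof.* It suffices to find a compact neighbourhood $U$ of $\Omega$ such that every backward half-trajectory contained in $U$ lies in $\Omega$. Indeed, suppose that trajectories starting arbitrarily near $\Omega$ leave some compact neighbourhood $U'\subset U$. A limit of their first exit points then has its backward half-trajectory in $U$ and is not in $\Omega$. This proves stability, and limit sets contained in $U$ lie in $\Omega$.

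If there is no such $U$, there is a sequence of backward half-trajectories outside $\Omega$ that approach $\Omega$ uniformly. We may assume that they all lie in the relative interior of one face $\Delta'$.

If $\Omega\cap\Delta'$ contains a cycle, the sum in (ii) is negative near this set. The product of the probabilities of the actions of $\Delta'$ then grows without bound in backward time, which is impossible.

Otherwise the equilibria form a Morse decomposition of $\Omega\cap\Delta'$, so they are its only chain recurrent points (Conley [9]). The $\alpha$-limit sets of our trajectories are connected and internally chain recurrent. So is any Hausdorff limit of them, which must therefore be a single equilibrium. By hyperbolicity, one of the trajectories lies in the unstable manifold of that equilibrium. This contradicts (i). □

## 4 Games with two players

Throughout this section there are two players, and $r_a(v)\ne0$ for all vertices $v$ and all $a\notin v$.

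### 4.1 Tight cycles

Let $A=\{a_0,\dots,a_{n-1}\}$ consist of distinct actions belonging alternately to the two players, with $n\ge4$ even and indices modulo $n$. Put $v_l=\{a_l,a_{l+1}\}$. These vertices form a *tight cycle* $C$ if, for each $l$, the only better reply at $v_l$ that belongs to $A$ is $a_{l+2}$. In that case $a_{l+1}$ is the best reply to $a_l$ within $A$.

**Lemma 4.1.** *Every closed network $\Sigma$ contains a tight cycle.*

*Proof.* Consider lists as above in which every $v_l$ is a node of $\Sigma$ and each $a_{l+1}$ is the best reply to $a_l$ within the list. One is found by iterating best replies from a node. The iteration stays in $\Sigma$, and its eventual period is not 2 because every node has a better reply. Choose a shortest list.

At $v_l$, the owner of $a_{l+1}$ has no better reply in the list. Let $j\ge1$ be the least integer such that $a_{l-2j}$ is better than $a_l$ against $a_{l+1}$. Since $a_{l+2}$ is better, $2j\le n-2$. Now $a_{l-2j},\dots,a_{l+1}$ is a list of the same kind, because $\Sigma$ is closed. By minimality $2j+2=n$, so $a_{l+2}$ is the only better reply in the list. □

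Let $S'$ be the section of $[v_{-1}\to v_0]$, and let $M:S'\to S'$ be the transition map once around $C$. For $q\in S'$, let $\pi q$ be the vector of depths of $a_2,\dots,a_{n-2}$. It determines all the durations along $C$. Hence there are linear maps $M_0$ and $N$ with

$$\pi M=M_0\pi,\qquad Mq-q=N\pi q.$$

By tightness and (2), a positive duration makes the depths of all actions of $A$ off the next connection positive. This property then persists. So $M_0$ is a positive matrix.

Let $\lambda$ and $\zeta$ be its Perron eigenvalue and eigenvector. The durations $\tau_l^*>0$ at $v_l$ determined by $\zeta$ satisfy $\tau^*_{l+n}=\lambda\tau_l^*$. Up to a common factor, they do not depend on which node is called $v_0$. Put $w=N\zeta$.

**Lemma 4.2.** *We have $\lambda\ge1$. Uniformly over $q\in S'$ with $\pi q\ge0$ and $\pi q\neq0$,*
$$M^mq=q+\sigma_m\,(w+o(1))\quad\text{as } m\to\infty, \tag{3}$$
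*where $\sigma_m=\chi(q)(1+\lambda+\dots+\lambda^{m-1})$ and $\chi(q)$ is comparable to $|\pi q|$.*

*Proof.* The first part follows Shapley's argument [18]. Put $e_l=r_{a_{l+2}}(v_l)$. The owner of $a_{l+4}$ faces the same action at $v_l$ and at $v_{l+1}$, so

$$r_{a_{l+4}}(v_{l+1})=r_{a_{l+4}}(v_l)-e_l\le-e_l.$$

By (2), $e_{l+2}\tau^*_{l+2}\ge e_l\tau^*_{l+1}$. Multiplying over a period gives $\lambda\ge1$.

By Perron's theorem, $M_0^j\pi q=\chi(q)\lambda^j(\zeta+o(1))$ uniformly, where $\chi(q)$ is a linear form in $\pi q$ with positive coefficients. Substitute this in $M^mq-q=N\sum_{j<m}M_0^j\pi q$. Since $\sum\lambda^j$ diverges, (3) follows. □

We call the game *generic* if its vertices are hyperbolic and

$$\sum_{l=h+1}^{h+n}\tau^*_l\,r_k(v_l)\neq0 \tag{4}$$

for every tight cycle, every $h$ and every action $k\notin A$. The normalised $\tau^*_l$ depend continuously on the payoffs within $A$, and on no others. With those payoffs fixed, the sum in (4) is a non-constant affine function of the payoffs of $k$. Generic games therefore form an open set of full Lebesgue measure.

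From now on the game is generic, $\Sigma$ is a closed network that is not a cycle, and $C\subset\Sigma$ is tight. We use only the scores of actions occurring in $\Sigma$.

An *exit* is an action outside $A$ that is a better reply at some node of $C$. Exits exist because $\Sigma\ne C$. We shall use the following observation.

(∗) If $j\notin A$ is not an exit and $a_l$ belongs to the other player, then both $a_{l-1}$ and $a_{l+1}$ are better than $j$ against $a_l$.

Indeed, $j$ is not a better reply at $v_{l-1}$, whereas $a_{l+1}$ is.

Given an exit $k$, number the nodes so that $r_k(v_0)>0$. Let $\tau_0(q)$ be the duration at $v_0$ along $C$, and define on $S'$

$$\phi(q)=d_k(q)-r_k(v_0)\tau_0(q).$$

A weak linear trajectory that continues to $v_1$ has $\phi(q)\ge0$. One that adopts $k$ has $\phi(q)\le0$. By (2) and (4),

$$\phi(w)=-\sum_{l=1}^{n}\tau_l^*\,r_k(v_l)\ne0. \tag{5}$$

Finally, call a node *braking* if $r_a<0$ there for some $a\in A$. Every node of $C$ is braking.

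**Lemma 4.3.** *Fix a path that ends with $[v_{-1}\to v_0]$ and whose intermediate nodes are braking. Along its weak linear trajectories, all durations and all depths of actions of $A$ are $O(|\pi q|)$, where $q$ is the final point.*

*Proof.* Argue backwards. At a node $v$, choose $a\in A$ with $r_a(v)<0$. By (2), the duration is at most the outgoing depth of $a$ divided by $|r_a(v)|$. Equation (2) then bounds the incoming depths. □

### 4.2 Networks without a funnel

A *funnel* is a node of $\Sigma$ that contains no action of $A$ and no exit, and at which every action of $A$ is a better reply.

**Proposition 4.4.** *If there is no funnel, some finite path in $\Sigma$ is not admissible.*

*Proof.* We first find a path $z_0\to z_1\to\cdots$ to $C$ such that $z_0$ contains an exit $k$ and all later nodes are braking. Take any path to $C$ from a node containing an exit. Discard the part before the last such node $z_0$.

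Suppose that $z_0=\{a_l,k\}$ for some $l$. Then $z_1=\{a_l,j\}$, where $j$ is better than $k$ and is not an exit. Against $a_l$, the action $a_{l+1}$ is at least as good as $j$. We may thus use the single connection $[z_0\to v_l]$.

Otherwise, let $z_h$ be the first node that meets $A$. The nodes $z_1,\dots,z_{h-1}$ are braking because they are not funnels. Write $z_h=\{a,j\}$, where $a\in A$ has just been adopted and $j\notin A$. Replace $a$ by the best reply $a_l$ to $j$ within $A$. The node $\{a_l,j\}$ is braking, and it connects to $v_l$ by (∗). All these connections are in $\Sigma$ because it is closed.

Number $C$ according to the exit $k$, and continue the path along $C$ to $S'$. Consider an admissible linear trajectory that arrives there at $q$ and makes $m$ further turns around $C$. The depth of $k$ was zero on the first section, so lemma 4.3 gives $\phi(q)=O(|\pi q|)$. By lemma 4.2,

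$$\phi(M^mq)=\sigma_m(\phi(w)+o(1)).$$

For large $m$ this has the strict sign of $\phi(w)$, for all such trajectories. One of the two continuations, to $v_1$ or by adopting $k$, is therefore not admissible. □

### 4.3 Networks with a funnel

At a funnel the depths of all the actions of $A$ decrease together. A trajectory may then reach $C$ with $\pi q$ arbitrarily small compared with $\phi(q)$, and the previous argument fails. We show that this cannot be arranged for every sequence of visits to the funnel.

**Proposition 4.5.** *If there is a funnel, some finite path in $\Sigma$ is not admissible.*

*Proof.* Assume that all finite paths are admissible. Let $\xi$ be a funnel and let $k$ be an exit at $v_0$. Fix a path that starts with $[v_{-1}\to v_0]$, adopts $k$, and ends with a connection $c$ into $\xi$. Write $S=S_c$, and let $E:S'\to S$ be its transition map.

A *route* is a path that starts with $c$, then adopts only actions of $A$, and ends with $[v_{-1}\to v_0]$. By (∗) and tightness, any path from $\xi$ that adopts only actions of $A$ extends to a route. A *loop* is a route followed by the fixed path. We identify a loop with its transition map $F:S\to S$.

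We single out one route. It adopts the best reply within $A$ to one of the actions of $\xi$, moves to $C$ at the next step, and stays there. Its nodes after $\xi$ are braking. Let $R:S\to S'$ be its transition map. Then $F_m=EM^mR$ is a loop for each $m\ge0$.

For $a\in A$, put $\theta_a=d_a/r_a(\xi)$ on $S$. Let $\Theta$ be the subspace where all the $\theta_a$ are equal. For $p\in\Theta$, every action of $A\cup\xi$ has depth zero on leaving $\xi$. All later durations of a route then vanish, so all loops agree on $\Theta$. Define

$$W=\{p:\ F_0^jp\in\Theta\cap\ker(\phi R)\ \text{ for all } j\ge0\}.$$

Every loop maps $W$ onto itself and induces an automorphism of $\bar S=S/W$. We denote images in $\bar S$ by a bar and fix a norm there. The functionals $\theta_a-\theta_b$ and $\phi R$ are defined on $\bar S$. So is $d_iE^{-1}$ for $i\in\xi$, because $E^{-1}W=RW\subset R\Theta$.

Call a subspace $V\subset\bar S$ *forced* if it has the following property. For each $\epsilon>0$ there is a finite sequence of loops such that the final point $p$ of every admissible linear trajectory of that sequence satisfies

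$$\operatorname{dist}(\bar p,V)\le\epsilon|\bar p|. \tag{6}$$

The space $\bar S$ is forced. The zero subspace is not: any sequence can be continued admissibly by another loop, and the starting point of that loop is not in $\Theta$. Let $V\ne0$ be a forced subspace of least dimension.

*Step 1. For each loop $F$, let $Q_F\subset\bar S$ be the image of the set of starting points of its weak linear trajectories. Then $V\cap Q_F$ spans $V$, and $FV$ is forced.*

The cone $Q_F$ is polyhedral, hence closed. Let $V'$ be the span of $V\cap Q_F$. By compactness, unit vectors of $Q_F$ that are close to $V$ are close to $V'$. Appending $F$ to the sequences in (6) shows that $FV'$ is forced. By minimality, $V'=V$.

*Step 2. The subspace $V_0=V\cap\bar\Theta$ has codimension at most one in $V$.*

Let $p$ start an admissible linear trajectory of $F_m$, with $m$ large, and put $q=Rp$. Then

$$\phi(q)\ge0,\qquad\phi(M^{m-1}q)\ge0,\qquad\phi(M^mq)\le0.$$

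By (3) and (5), the first and third inequalities force $\phi(w)<0$. The second then gives $\sigma_{m-1}=O(\phi(q))$. Since $\sigma_m\le(1+\lambda)\sigma_{m-1}$, we obtain

$$\sigma_m=O(|\bar p|),\qquad|\pi q|=O(|\bar p|/m).$$

If $R$ first adopts $a$, the depth of $b\in A$ on leaving $\xi$ is $r_b(\xi)(\theta_b-\theta_a)$. Lemma 4.3 therefore gives

$$\operatorname{dist}(\bar p,\bar\Theta)=O(|\bar p|/m).$$

An action $i\in\xi$ is not an exit, so $d_i(w)=-\sum_{l=0}^{n-1}\tau^*_lr_i(v_l)>0$. Since $d_i(q)\ge0$, equation (3) gives

$$\sigma_m=O(d_i(M^mq))=O(|F_m\bar p|).$$

Equation (3) also gives

$$F_m\bar p=F_0\bar p+\sigma_m\big(\overline{Ew}+o(1)\big), \tag{7}$$

and consequently $|\bar p|=O(|F_m\bar p|)$. All these constants are independent of $m$.

If $p$ also satisfies (6), then $\bar p$ is within $O(\epsilon+1/m)|\bar p|$ of $V_0$. Append $F_m$ to the sequences in (6), and let $\epsilon\to0$ and $m\to\infty$. By (7), the subspace $F_0V_0+\mathbb R\,\overline{Ew}$ is forced. Hence $\dim V\le\dim V_0+1$.

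*Step 3. We have $V\subset\bar\Theta$.*

Suppose not, and let $\ell$ be a functional on $V$ with kernel $V_0$. There are numbers $\mu_a$, not all equal, such that $\theta_a-\theta_b=(\mu_a-\mu_b)\ell$ on $V$. By step 1, every route has a weak linear trajectory starting at a point $p$ with $\bar p\in V$ and $\ell(\bar p)\ne0$.

A route that first adopts $a$ requires $\theta_a\le\theta_b$ for all $b\in A$. So each $\mu_a$ is either the smallest or the largest of these numbers. They take exactly two values.

Let $\xi_a$ be the node reached from $\xi$ by adopting $a$, and let $B(a)$ be its set of better replies in $A$. We claim that

$$\mu_b=\mu_a\text{ for some }b\in B(a)\quad\Longrightarrow\quad\mu_{b'}=\mu_a\text{ for all }b'\in B(a). \tag{8}$$

Take a route that adopts $a$ and then $b'$, with a starting point as above. On entering $\xi_a$, the better reply $b$ has depth zero. By (2), the duration at $\xi_a$ must be zero. So $b'$ also has depth zero, which gives $\theta_{b'}=\theta_a$ and proves (8).

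By (∗), $B(a_l)$ contains $a_{l-1}$ and $a_{l+1}$. If two consecutive values $\mu_{a_l}$ were equal, (8) would make them all equal. Hence the two values alternate, and $\mu_{a_0}=\mu_{a_2}$. These two actions have the same owner, so either $a_2\in B(a_0)$ or $a_0\in B(a_2)$. Now (8) gives $\mu_{a_1}=\mu_{a_0}$, a contradiction.

*Step 4. Conclusion.*

Let $p$ start a weak linear trajectory of $F_0$, with $\bar p\in V$. By step 3, $\tau_0(Rp)=0$, so $\phi(Rp)=d_k(Rp)\ge0$. Adopting $k$ requires $\phi(Rp)\le0$. By step 1, $\phi R$ therefore vanishes on $V$.

Every $F_0^jV$ is also a forced subspace of least dimension, so it too lies in $\bar\Theta\cap\ker(\phi R)$. The definition of $W$ now gives $V=0$, a contradiction. □

### 4.4 Absence of switching

**Theorem 4.6.** *In a generic two-person game, with any numbers of actions, every closed network that is not a single cycle contains a finite path that is not followed. In particular, there is neither finite nor infinite switching near it.*

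*Proof.* By lemma 4.1 and propositions 4.4 and 4.5, some finite path is not admissible. Apply proposition 3.2(a). □

**Remark:** For small $\delta$, every $\delta$-followed path avoids one fixed finite path. Forbidding a word strictly lowers the entropy of an irreducible shift of finite type (Lind and Marcus [15, section 4.4]). The $\delta$-followed paths of length $n$ are thus an exponentially small fraction of all paths of length $n$.

## 5 Games with three players

### 5.1 A three-person Rock-Scissors-Paper game

Players $X$, $Y$ and $Z$ choose actions in $\mathbb Z_3$, where $i+1$ beats $i$. The payoffs are as follows.

- $X$ and $Y$ each play against $Z$, receiving $1$ for a win and $0$ for a tie.
- For a defeat, $Y$ receives $-10$.
- For a defeat, $X$ receives $-100$ if $Y$ ties with $Z$, and $-1$ otherwise.
- If $X$ and $Y$ both play $i$, then $Z$ receives $0,-2,-1$ for playing $i,i+1,i+2$.
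- If $X$ and $Y$ play $i$ and $i+1$, in either order, then $Z$ receives $0,-100,-1$ for playing $i,i+1,i+2$.

The game is symmetric under adding $1$ to all actions. As in [2], we use the symmetry to reduce the calculations. The twelve vertices at which neither $X$ nor $Y$ is defeated form four group orbits, represented in table 1.

| Node | $X$: actions $0,1,2$ | $Y$: actions $0,1,2$ | $Z$: actions $0,1,2$ |
|---|---|---|---|
| $\xi_0=(0,0,0)$ | $0,\ 1,\ -100$ | $0,\ 1,\ -10$ | $0,\ -2,\ -1$ |
| $\xi_1=(1,0,0)$ | $-1,\ 0,\ -101$ | $0,\ 1,\ -10$ | $0,\ -100,\ -1$ |
| $\xi_2=(0,1,0)$ | $0,\ 1,\ -1$ | $-1,\ 0,\ -11$ | $0,\ -100,\ -1$ |
| $\xi_3=(1,1,0)$ | $-1,\ 0,\ -2$ | $-1,\ 0,\ -11$ | $0,\ 1,\ -1$ |

Table 1: The values $r_a$. The zeros belong to the actions being played, and the other entries are the eigenvalues.

These vertices are the nodes of a closed network $\Sigma$. Its connections are the images under the symmetry of

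$$\xi_0\to\xi_1\to\xi_3,\qquad\xi_0\to\xi_2\to\xi_3,\qquad\xi_3\to(1,1,1).$$

In each round, $X$ and $Y$ change action in either order, and then $Z$ catches up. The set $\widehat\Sigma$ adds three squares to $\Sigma$. It is the closure of the union of the unstable manifolds of the nodes.

**Theorem 5.1.** *For this game and all sufficiently close $3\times3\times3$ games, symmetric or not, $\Sigma$ is a closed network with infinite switching and $\widehat\Sigma$ is asymptotically stable.*

*Proof.* Consider the section entering the fork $\xi_0$. Let $\alpha,\beta,\gamma$ be the depths of action $1$ for $X,Y,Z$. Let $\alpha_-,\beta_-$ be the depths of action $2$ for $X,Y$.

Player $X$ moves at time $\alpha$ and player $Y$ at time $\beta$. If the five depths are positive and $\alpha\ne\beta$, the corresponding linear trajectory is strict. By table 1, its total duration up to the next fork is

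$$T=\gamma+3\min(\alpha,\beta)+101|\alpha-\beta|.$$

Identify the next section with the present one by symmetry. For either order of moves, (2) gives

$$\alpha'=\alpha_--\alpha+99\beta+2T,\qquad\beta'=\beta_--\beta+11T,$$
$$\gamma'=T,\qquad\alpha_-'=T-\alpha,\qquad\beta_-'=T-\beta.$$

We apply proposition 3.3 with $\kappa=1/30$, $\varepsilon=1$ and $J=[1/2,3/2]$. Take $J_g=[1/2,0.99]$ if $X$ moves first, and $J_g=[1.01,3/2]$ if $Y$ moves first. Normalise $\beta=1$.

For $\alpha\in J$ we have $T\ge3$, $\alpha'>0$ and $10T<\beta'\le11T$. The three new secondary depths lie in $[T/2,T]$, hence in $[\beta'/22,\beta'/10]$. This gives (i).

If $\alpha$ is $0.99$ or $1.01$, then $T\le5.01$. So $\alpha'>100$ and $\beta'<56$, whence $\alpha'/\beta'>3/2$. If $\alpha$ is $1/2$ or $3/2$, then $T\ge52$. So $\alpha'\le99.5+2T<4T$, whence $\alpha'/\beta'<2/5$. This gives (ii).

For stability we use proposition 3.4. In each square, the probability of each adopted action increases strictly unless it is $0$ or $1$. Thus the nodes are the only equilibria in $\widehat\Sigma$, and hypothesis (i) holds. Every cycle uses all nine actions, and each row of table 1 has a negative sum, so hypothesis (ii) holds. These facts, and closedness, persist for nearby payoffs. □

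**Remark:** Every cycle of $\Sigma$ consists of edges, all eigenvalues at the nodes are real, and those transverse to the network are negative. This is the setting of [6, theorem 3.6]. The argument there takes infinite switching to require that infinitely many cusps intersect in all combinations. That is not necessary, since the hypersurface that decides the $n$-th choice depends on the earlier choices.

### 5.2 Arbitrary graphs

A *join* is a vertex with two incoming arcs and one outgoing arc. Any finite strongly connected directed graph, other than a cycle, can be converted into one with only forks and joins. Suppress the vertices with one incoming and one outgoing arc. Then replace each remaining vertex by a tree of joins followed by a tree of forks. Every incoming arc is linked to every outgoing arc in exactly one way, so the paths of the two graphs correspond.

**Theorem 5.2.** *Let $G$ be a finite strongly connected directed graph whose vertices are forks and joins. There is a non-empty open set of three-person games with a closed network $\Sigma$ such that:*

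*(a) $\Sigma$ is a subdivision of $G$;*

*(b) there is infinite switching near $\Sigma$, realised by interior trajectories that converge to $\Sigma$;*

*(c) the set $\widehat\Sigma$, consisting of $\Sigma$ and one square at each fork, is asymptotically stable.*

*Proof.* *Step 1. The nodes.* Attach to each vertex $\xi$ of $G$ its own three actions $i,j,k$, belonging to $X,Y,Z$, and identify $\xi$ with $(i,j,k)$. To a fork attach two more actions, $i'$ for $X$ and $j'$ for $Y$, and put $\xi^*=(i',j',k)$.

Strong connectivity implies that no arc of $G$ joins a vertex to itself. Replace each arc by a sequence of moves, beginning as follows.

- On the first arc leaving a fork, the players move in the order $XZXYZYXZ$. The first move adopts $i'$ and the fourth adopts $j'$.
- On the second arc, the order is $YZYXZXYZ$. The first move adopts $j'$ and the fourth adopts $i'$.
- On the arc leaving a join, the order is $ZXY$.

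Every other move in these lists adopts a new action, used on that arc only. Three further moves then adopt the actions of the vertex at the head of the arc. We order them so that no player moves twice in succession. The last mover is $Z$ if the head is a fork. At a join, the last mover is $X$ on one incoming arc and $Y$ on the other. This defines $\Sigma$.

Consider the nodes of $\Sigma$ and the points $\xi^*$. We claim that two of them agree in two coordinates only if they are consecutive nodes, or if they are $\xi^*$ and a successor of $\xi$.

Along one arc this holds because no action is adopted twice and consecutive movers differ. Points that are not on a common arc can share only attached actions, and no point has actions attached to two different vertices. The points with at least two actions attached to a given join are

$$(i,j,k),\quad(\cdot,j,k),\quad(i,\cdot,k),\quad(i,j,\cdot).$$

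For a fork they are

$$(i,j,k),\ (i,j,\cdot),\ (i',j,k),\ (i',j,\cdot),\ (i,j',k),\ (i,j',\cdot),\ (i',j',k).$$

The dots denote distinct unattached actions, and the claim follows by inspection.

*Step 2. The payoffs.* A *line* of a player is the set of vertices at which the actions of the other two players are fixed. Payoffs can be prescribed independently on different lines. By step 1, each line contains at most two of our points.

On a line containing a move of $\Sigma$, give payoff $0$ to the abandoned action, $1$ to the adopted action and $-4$ to the rest. On every other line through a node, give $0$ to the action of that node and $-4$ to the rest. Treat the line of $Z$ through each $\xi^*$ in the same way. The remaining payoffs are arbitrary.

We now change a few of the values $-4$, using a large parameter $\Lambda$. On the first arc leaving a fork $\xi$, let $z_l$ be the node reached by move $l$, and let $b_l$ be the action adopted in that move. Let $\xi'$ be the next fork, with extra actions $\hat\imath$ for $X$ and $\hat\jmath$ for $Y$. Make the changes in table 2. On the second arc do the same, with the roles of $X$ and $Y$ exchanged.

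| Line | Action | Payoff |
|---|---|---|
| of $Y$ through $z_1$, and through $z_2$ | $j'$ | $-10^{-3}$ |
| of $Y$ through $z_1$ | $b_6$ | $-\Lambda$ |
| of $Z$ through $z_3$ | $b_8$ | $-\Lambda^2$ |
| of $X$ through $z_5$ | $\hat\imath$ | $-\Lambda^2$ |
| of $Y$ through $z_7$ | $\hat\jmath$ | $-20\Lambda$ |

Table 2: Modified payoffs on the first arc leaving a fork.

None of these lines contains a move of $\Sigma$. No modified action is being played at the node concerned, even when $\xi'=\xi$. The nodes are therefore hyperbolic, and their better replies are exactly the prescribed moves. So $\Sigma$ is a closed network satisfying (a).

*Step 3. Switching.* We apply proposition 3.3 with $\varepsilon=\Lambda^{-1/2}$ and $J=[1/2,2]$. Let $\alpha$ and $\beta$ be the depths of $i'$ and $j'$. Take $J_g=[1/2,20/21]$ for a stage that starts with the first arc, and $J_g=[21/20,2]$ for the second.

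On the first arc, normalise $\alpha=1$ and write $\beta=1+\eta$, with $1/20\le\eta\le1$. Let $\tau_l$ be the duration at $z_l$. By (2), with constants depending only on $G$,

$$\tau_1=5+O(\varepsilon),\qquad\tau_2=4+5\tau_1+O(\varepsilon)=29+O(\varepsilon),$$
$$\tau_3=\eta+10^{-3}(\tau_1+\tau_2)=\eta+0.034+O(\varepsilon).$$

Next,

$$\tau_4=O(1),\quad\tau_5=\Lambda\tau_1+O(1),\quad\tau_6=O(\Lambda),\quad\tau_7=\Lambda^2\tau_3+O(\Lambda).$$

All later durations of the stage are $O(\Lambda^2)$. The actions $\hat\imath$ and $\hat\jmath$ are not adopted after the fourth move of the stage. On entering $\xi'$ we therefore have

$$\alpha'=\Lambda^3\big(5+O(\varepsilon)\big),\qquad\beta'=20\Lambda^3\big(\eta+0.034+O(\varepsilon)\big).$$

The ratio $\beta'/\alpha'$ is $0.336+O(\varepsilon)$ at $\eta=1/20$, and $4.136+O(\varepsilon)$ at $\eta=1$. This gives (ii) for large $\Lambda$.

The linear trajectory is strict, since $\alpha<\beta$ and only the fork has two better replies. The new secondary depths are $O(\Lambda^2)$, so for large $\Lambda$ they are smaller than $\varepsilon\beta'$. Also $\beta'>2\beta$.

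Each duration is at least $10^{-3}$ times the preceding one, and each new secondary depth is at least $10^{-3}$ times the last duration. These lower bounds do not involve $\kappa$. Having fixed $\Lambda$, we choose $\kappa$ small enough to obtain (i).

The second arc is treated in the same way, with $\alpha$ and $\beta$ exchanged. This proves (b), also for nearby games.

*Step 4. Stability.* In the square at a fork $\xi$, each of $X$ and $Y$ gains $1$ by moving if the other has not moved, and loses $10^{-3}$ if the other has. This is a $2\times2$ game with two strict equilibria, the successors of $\xi$. Its flow has sources $\xi$ and $\xi^*$ and one interior hyperbolic saddle, and all its trajectories converge in both directions.

At the interior saddle, $X$ is indifferent between $i$ and $i'$, and $Y$ between $j$ and $j'$. Their other actions earn strictly less. For $Z$, an action other than $k$ has $r_a=1$ at no more than one successor of $\xi$, and $r_a\le-4$ at the other three corners. The two successors have equal probability at the saddle, so $r_a<0$ there. The saddle is thus hyperbolic in $\Delta$, with its unstable manifold in the square. The same is true of $\xi^*$, whose only better replies are $i$ and $j$. This proves hypothesis (i) of proposition 3.4.

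A cycle in $\widehat\Sigma$ cannot pass through any $\xi^*$. A passage through an interior saddle can be replaced by an edge of the same square. So a face containing such a cycle contains a cycle of $\Sigma$, and hence more than six actions. At every vertex of $\widehat\Sigma$, the positive $r_a$ add up to at most $2$, and all but at most six actions have $r_a<-3$. This proves hypothesis (ii).

Both hypotheses persist under small changes of the payoffs, which gives (c). □

## 6 Concluding remarks

The behaviour that Aguiar and Castro looked for does occur in games. Learning can approach an attracting network while the players move in any prescribed order allowed by its graph, and this persists when the payoffs are perturbed. For closed networks in generic games, three players suffice and two do not, however many actions they have.

The two sides of this result rest on the same feature. With two players, lemma 4.1 produces a cycle whose transition matrix is positive, so that its durations forget their initial proportions. In section 5, the action that loses at a fork is adopted soon afterwards, and no such cycle exists.

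Some questions remain. Theorem 4.6 does not cover networks that are not closed, nor the null set of non-generic games. Theorems 5.1 and 5.2 concern paths made of edges, as in [2]. They provide a trajectory for every infinite path, and hence an open set of initial conditions for every finite path. They do not assert that almost every initial condition switches chaotically.
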